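# Exact Reductions in Network Revenue Management with Multiple Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under independent demand, the affine and the separable piecewise-linear approximate linear programs of network revenue management have compact reformulations, or reductions, which are exact if every product has one operational mode. We ask for which designs of multi-mode products they remain exact. The answer is a condition on the graph of resources, modes, and products that can be tested in polynomial time: every cycle through an odd number of products must have at least two product-mode chords. This condition makes both reductions exact for all capacities, fares, mode costs, and request probabilities. If every mode is also sold as a single-mode product, it is necessary for either reduction to be exact for all such data. The condition admits designs whose pricing polytope is not integral. It excludes some designs with discounted flexible products, contrary to an earlier claim. For parallel resources, we give a further reduction that is always exact and has polynomial size when the mode sets are time windows.

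*Key words:* approximate linear programming, network revenue management, flexible products, strong unimodularity

## 1. Introduction and Literature Review

The dynamic program of network revenue management is too large to solve, so upper bounds and bid prices are usually taken from approximations. Restricting the value function to be affine (Adelman, 2007) or separable piecewise-linear (Meissner and Strauss, 2012) gives an approximate linear program (ALP) with exponentially many constraints.

With independent demand and one resource bundle per product, both ALPs have exact compact reductions (Tong and Topaloglu, 2014; Vossen and Zhang, 2015). The piecewise-linear bound then equals the Lagrangean bound of Topaloglu (2009), see Kunnumkal and Talluri (2016). For general weakly coupled dynamic programs, Brown and Zhang (2023) bound the gap between ALP and Lagrangean relaxation by the integrality gap of the pricing problems. They also give a unimodularity condition that is sufficient for a zero gap. Under customer choice, even the affine bound can be NP-hard to compute (Kunnumkal and Talluri, 2019).

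Sayah (2015) lets the seller serve a product with one of several resource bundles, called modes. He shows that the pricing problem loses its integrality and strengthens the affine reduction with odd-cycle cuts. He also states that the reduction is exact for flexible products (Gallego and Phillips, 2004) with discounted fares, and suggests looking for further such designs.

We ask for the entire class of designs with an exact reduction and make three contributions.

1. We define *strongly balanced* designs and prove that both the affine and the piecewise-linear reduction are exact for them (Theorem 1). The single-mode equivalences are a special case. The class also contains designs whose pricing polytope has fractional vertices.
2. We prove the converse when every mode is also sold on its own (Theorem 2). The counterexamples have discounted fares, so Sayah's exactness statement does not hold as stated. They use mode costs in general, but need none on parallel resources or on connected networks whose resources are also sold individually.
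3. Time windows and limited upgrades can violate the condition. For parallel resources we give another exact reduction, which is compact in these cases (Theorem 3).

Our tools come from the theory of balanced matrices, in particular the decomposition theorem of Conforti and Rao (1987). On parallel resources, the affine pricing problem is a facility location problem, for which Baïou and Barahona (2009) characterize integrality of the polytope. Exactness requires less, because all products rank the modes in the same order. Such a common order also defines the priority covering problems of Chakrabarty *et al.* (2010), who show that it can destroy total unimodularity.

Sections 2 and 3 set up the model and the bounds. Section 4 proves the characterization, Section 5 develops the new reduction, and Section 6 concludes.

## 2. Problem Formulation

A *design* consists of resources $\mathcal I=\{1,\dots,m\}$, modes $\mathcal M$, and products $\mathcal J=\{1,\dots,n\}$. Mode $o$ uses one unit of each resource in a nonempty set $\mathcal I_o$, and different modes have different sets. Product $j$ has a nonempty mode set $\mathcal M_j\subseteq\mathcal M$.

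A design is *nested* if every mode is the only mode of some product. It is *parallel* if the modes are the individual resources.

An *instance* adds capacities $c_i\in\mathbb Z_+$, fares $f_j\ge0$, mode costs $\kappa_o\ge0$, and periods $t=1,\dots,\tau$. Independently in each period, at most one request arrives, and it is for product $j$ with probability $p_{jt}$. An accepted request is assigned at once to a mode $o\in\mathcal M_j$ and earns the net fare $f_j-\kappa_o$. This is the model of Sayah (2015), including the mode costs of his first footnote. Fares are *discounted* if no multi-mode product has a higher fare than a single-mode product with which it shares a mode.

A state is an integer vector $0\le x\le c$. An action is a binary vector $u$, where $u_{jo}=1$ means that a request for $j$ would be served in mode $o\in\mathcal M_j$. The set $S$ of feasible state-action pairs is defined by
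$$\sum_{o\in\mathcal M_j}u_{jo}\le1,\qquad u_{jo}\le x_i\quad(i\in\mathcal I_o).$$

## 3. Approximate Linear Programming Bounds and Reductions

### 3.1. The ALP Bounds

The *profile* of a probability distribution on $S$ is the vector $(\pi,q,z)$ with
$$\pi_{ik}=\Pr(x_i=k),\qquad q_{jo}=\Pr(u_{jo}=1),\qquad z_{joik}=\Pr(u_{jo}=1,\ x_i=k).$$
The variables $z_{joik}$ exist for $i\in\mathcal I_o$ and $1\le k\le c_i$, and are read as zero otherwise. Let $\mathcal P$ be the polytope of all profiles.

For a polytope $\mathcal R$ in the same space, consider
$$\max\ \sum_t\sum_{(j,o)}p_{jt}(f_j-\kappa_o)q_{jot}\quad\text{s.t.}\quad(\pi_t,q_t,z_t)\in\mathcal R\quad\forall t,\tag{1}$$
together with one of two systems of balance equations. With $y_{it}=\sum_kk\pi_{ikt}$, the affine system is
$$y_{i1}=c_i,\qquad y_{i,t+1}=y_{it}-\sum_{(j,o):\,i\in\mathcal I_o}p_{jt}q_{jot}\quad(t<\tau).\tag{2}$$
The piecewise-linear system is
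$$\pi_{ik1}=\mathbb 1_{\{k=c_i\}},\qquad\pi_{ik,t+1}=\pi_{ikt}-\sum_{(j,o)}p_{jt}(z_{joikt}-z_{joi,k+1,t})\quad(t<\tau).\tag{3}$$

For $\mathcal R=\mathcal P$, these programs are the duals of the affine and the separable piecewise-linear ALP. We denote their values by $V^{\rm AF}$ and $V^{\rm PL}$. The affine approximation includes an intercept, as in Adelman (2007) and in Sayah's computations.

### 3.2. The Reduction-Based Bounds

Let $\mathcal Q\supseteq\mathcal P$ consist of all nonnegative $(\pi,q,z)$ with
$$\sum_k\pi_{ik}=1,\qquad\sum_{o\in\mathcal M_j}q_{jo}\le1,\qquad z_{joik}\le\pi_{ik},\qquad\sum_{k\ge1}z_{joik}=q_{jo}\quad(i\in\mathcal I_o).\tag{4}$$
Taking $\mathcal R=\mathcal Q$ gives the two *reductions*, with values $V^{\rm AFR}$ and $V^{\rm PLR}$.

The first is Sayah's reduction, which uses only $(y,q)$ and the linking constraints $q_{jo}\le y_i$. Indeed, (4) implies these constraints. Conversely, given $(y,q)$, concentrate $\pi_i$ on $\lfloor y_i\rfloor$ and $\lceil y_i\rceil$ with mean $y_i$. Then $1-\pi_{i0}=\min\{1,y_i\}\ge q_{jo}$, so a suitable $z$ exists.

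For single-mode products, dualizing the last equations of (4) shows that $V^{\rm PLR}$ is Topaloglu's Lagrangean bound.

Multiplying (3) by $k$ and summing gives (2). Hence
$$V^{\rm PL}\le V^{\rm AF}\le V^{\rm AFR}\qquad\text{and}\qquad V^{\rm PL}\le V^{\rm PLR}\le V^{\rm AFR}.\tag{5}$$

### 3.3. The Pricing Problem

A *pricing objective* is a function
$$L(\pi,q,z)=\sum_{i,k}\alpha_{ik}\pi_{ik}+\sum_jp_j\sum_{o\in\mathcal M_j}\Big[(f_j-\kappa_o)q_{jo}-\sum_{i\in\mathcal I_o}\sum_{k\ge1}\beta_{ik}z_{joik}\Big]\tag{6}$$
with real $\alpha,\beta$ and $p\ge0$. The essential point is that $\beta$ does not depend on the product.

**Lemma 1.** *Let $\mathcal R\subseteq\mathcal Q$ be a polytope containing the profile of $(x,u)=(c,0)$. If $\max_{\mathcal R}L=\max_{\mathcal P}L$ for every pricing objective, then* (1) *has value $V^{\rm AF}$ under* (2) *and value $V^{\rm PL}$ under* (3).

*Proof.* The programs are feasible and bounded. Dualize (3) with multipliers $v_{ikt}$, where $v_{ik,\tau+1}=0$. By linear programming duality, the value is
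$$\min_v\Big\{\sum_iv_{i,c_i,1}+\sum_t\max_{\mathcal R}L_t\Big\},$$
where $L_t$ is (6) with $p_j=p_{jt}$, $\alpha_{ik}=v_{ik,t+1}-v_{ikt}$, and $\beta_{ik}=v_{ik,t+1}-v_{i,k-1,t+1}$. Dualizing (2) gives the same expression with $v_{ikt}=k\vartheta_{it}$. In both cases, replacing $\mathcal R$ by $\mathcal P$ leaves the minimized function unchanged. □

The proof also shows that the optimal multipliers, and thus the bid prices, are those of the ALP.

## 4. Product Designs with Exact Reductions

We first show that discounting does not prevent a gap.

**Example 1.** Take three parallel flights with one seat each. In period $i=1,2,3$, flight $i$ is requested with probability $1/2$ at fare 2. In period 4, each of the three double-mode products is requested with probability $1/3$ at fare 1. Mode costs are zero.

The reduction serves all demand with $y_{i4}=q_{jo4}=1/2$, so $V^{\rm AFR}=4$. A state with $s$ open flights can serve at most $1+s$ of the double-mode products. With $Y=\sum_iy_{i4}\ge3/2$, the ALP therefore earns at most
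$$2(3-Y)+(1+Y)/3\le23/6<4.$$

This design is nested and its fares are discounted, which contradicts Theorem 1 of Sayah (2015). The proof there assumes that an optimal pricing solution remains optimal when the flexible products are removed. However, a flight may be worth opening only for those products.

### 4.1. Strongly Balanced Designs

The *design graph* $G$ has node set $\mathcal I\cup\mathcal M\cup\mathcal J$. It joins each mode to its resources and each product to its modes. A *block* is a connected component that remains after deleting the products, and $K(a)$ denotes the block of a resource or mode $a$.

A cycle of $G$ is *odd* if it contains an odd number of products. A *product chord* is an edge of $G$ that joins a product and a mode of the cycle but does not belong to the cycle.

**Definition 1.** *A design is strongly balanced if every odd cycle of $G$ has at least two product chords.*

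We use two known results; see Conforti *et al.* (2006) for a survey.

**Fact A** (Conforti and Rao, 1987). *Call a bipartite graph strongly balanced if every cycle of length $2\bmod4$ has at least two chords. Such graphs can be recognized in polynomial time. If such a graph is connected and contains a cycle of length $2\bmod4$, then it has a 1-join. That is, its nodes can be partitioned into $X,Y$ with $|X|,|Y|\ge2$ so that the edges between $X$ and $Y$ are exactly the pairs in $A\times B$, for some nonempty $A\subseteq X$ and $B\subseteq Y$.*

**Fact B** (Berge, 1972; Fulkerson *et al.*, 1974). *Call a 0/1 matrix balanced if it has no square submatrix of odd order with exactly two ones in every row and column. For each row $a$ of a balanced matrix, impose one of $a\xi\le1$, $a\xi=1$, and $a\xi\ge1$. The solutions with $0\le\xi\le1$ form a polytope with integral vertices.*

Let $G'$ arise from $G$ by replacing each resource-mode edge with a path of four edges. Then $G'$ is bipartite, with products and modes on opposite sides. Odd cycles of $G$ correspond to cycles of length $2\bmod4$ in $G'$, and the chords in $G'$ are exactly the product chords. Thus Definition 1 says that $G'$ is strongly balanced, and it can be tested in polynomial time.

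For a parallel design, the condition means that the product-resource incidence matrix is *strongly unimodular*: it is totally unimodular and remains so when any one entry is set to zero (Crama *et al.*, 1986; Conforti and Rao, 1987).

**Lemma 2.** *In a strongly balanced design,*

*(i) no product has two modes in one block;*

*(ii) every odd cycle has two product-mode edges $jo$ and $j'o'$ such that $jo'$ and $j'o$ are product chords.*

*Proof.* (i) Otherwise, take a shortest path within a block between two modes of some product $j$. Together with $j$, it forms an odd cycle without product chords.

(ii) Let $C$ be the corresponding cycle of $G'$. It has at least six edges, and Fact A applies to the subgraph induced by its nodes. Let $F$ be the set of edges of $C$ between $X$ and $Y$. Its size is positive and even.

Suppose that any two disjoint edges of $F$ are joined by a third edge of $F$. Then $F$ is connected, is not all of $C$, and is a path with at most three edges. So it has exactly two edges. Its middle node is then alone on its side of the partition, contradicting $|X|,|Y|\ge2$.

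Hence there are disjoint edges $ab,a'b'\in F$ with $a,a'\in A$ and $ab',a'b\notin F$. The last two pairs are edges of the 1-join, so they are chords. By bipartiteness, $a$ and $a'$ lie on the same side of $G'$. They are therefore both products or both modes, which gives the claim. □

### 4.2. Sufficiency

Lai and Robbins (1976) showed that any collection of random variables can be coupled so that the union bound for their extreme value is attained at every threshold. The next lemma achieves this for all products simultaneously.

**Lemma 3.** *Let the design be strongly balanced. For each mode $o$, let $\gamma_o:[0,1)\to\mathbb R\cup\{\infty\}$ be a nondecreasing step function, and let $\mu_o(\theta)$ be the length of $\{s:\gamma_o(s)\le\theta\}$. There are jointly distributed random variables $s_K$, one per block and each uniform on $[0,1)$, such that*
$$\Pr\Big(\min_{o\in\mathcal M_j}\gamma_o(s_{K(o)})\le\theta\Big)=\min\Big\{1,\sum_{o\in\mathcal M_j}\mu_o(\theta)\Big\}\qquad\forall j\in\mathcal J,\ \theta\in\mathbb R.\tag{7}$$

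*Proof.* Partition $[0,1)$ into finitely many intervals $\ell$, of lengths $w_\ell$, on which every $\gamma_o$ has a constant value $\gamma_o(\ell)$. Form a 0/1 matrix with columns $(K,\ell)$ and two kinds of rows:

- The row of block $K$ has ones in all columns $(K,\ell)$.
- The row $(j,\theta)$ has a one in column $(K,\ell)$ if $j$ has a mode $o$ in $K$ with $\gamma_o(\ell)\le\theta$.

There are finitely many distinct rows. We claim that this matrix is balanced.

Otherwise, it has a submatrix of odd order $g\ge3$ whose $r$th row has ones exactly in columns $r$ and $r+1$, with indices modulo $g$. No two rows of this submatrix have nested supports, and neither do two columns. In the full matrix, columns of one block have nested supports by monotonicity. The selected columns $(K_r,\ell_r)$ thus belong to distinct blocks, and no block row is selected. Rows of one product also have nested supports, so the selected rows $(j_r,\theta_r)$ belong to distinct products.

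For a mode $o$ in $K_r$, put $\bar\gamma(o)=\gamma_o(\ell_r)$. By Lemma 2(i), product $j_r$ has exactly one mode in $K_r$ and one in $K_{r+1}$. Both satisfy $\bar\gamma\le\theta_r$, while its modes in the other selected blocks satisfy $\bar\gamma>\theta_r$.

Inside each $K_r$, join the mode of $j_{r-1}$ to the mode of $j_r$ by a path, possibly of length zero. With the products, these paths form an odd cycle. Every product chord leads to a mode with larger $\bar\gamma$ than both cycle neighbors of its product. The edges in Lemma 2(ii) now give both $\bar\gamma(o')>\bar\gamma(o)$ and $\bar\gamma(o)>\bar\gamma(o')$. This contradiction proves the claim.

Let $\xi^*_{K\ell}=w_\ell$. At $\xi^*$, each block row has value one. By Lemma 2(i), row $(j,\theta)$ has value $\sum_{o\in\mathcal M_j}\mu_o(\theta)$. Impose "$=1$" on the block rows. On every other row, impose "$\le1$" if its value at $\xi^*$ is at most one, and "$\ge1$" otherwise.

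By Fact B, $\xi^*$ is the mean of a random binary solution $\xi$. This solution selects one interval per block, and we draw $s_K$ uniformly from that interval. Each $s_K$ is then uniform on $[0,1)$.

The event in (7) occurs exactly when row $(j,\theta)$ is positive at $\xi$. For a "$\ge1$" row, this is certain. For a "$\le1$" row, its probability is the expected row value. □

**Theorem 1.** *If the design is strongly balanced, then $V^{\rm AF}=V^{\rm AFR}$ and $V^{\rm PL}=V^{\rm PLR}$ in every instance.*

*Proof.* Fix a pricing objective $L$ and a point $(\pi,q,z)\in\mathcal Q$. By Lemma 1, it suffices to find a profile whose value is at least $L(\pi,q,z)$.

Put $\beta_{i0}=\infty$. For each resource, define a step function $x_i(s)$ on $[0,1)$ that takes value $k$ on an interval of length $\pi_{ik}$. Order the intervals so that $\beta_{i,x_i(s)}$ is nondecreasing. Then
$$\gamma_o(s)=\kappa_o+\sum_{i\in\mathcal I_o}\beta_{i,x_i(s)}$$
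is nondecreasing as well.

For $i\in\mathcal I_o$, the numbers $z_{joik}\in[0,\pi_{ik}]$ sum to $q_{jo}$. Their cost is smallest if the cheapest levels are filled first, so
$$\sum_{k\ge1}\beta_{ik}z_{joik}\ge\int_0^{q_{jo}}\beta_{i,x_i(s)}\,ds.$$
The term multiplying $p_j$ in (6) is therefore at most
$$\begin{aligned}\sum_{o\in\mathcal M_j}\int_0^{q_{jo}}(f_j-\gamma_o(s))^+ds&=\int_{-\infty}^{f_j}\sum_{o\in\mathcal M_j}\min\{q_{jo},\mu_o(\theta)\}\,d\theta\\&\le\int_{-\infty}^{f_j}\min\Big\{1,\sum_{o\in\mathcal M_j}\mu_o(\theta)\Big\}d\theta.\end{aligned}\tag{8}$$

Now draw $(s_K)$ from Lemma 3 and set $x_i=x_i(s_{K(i)})$. Offer each product $j$ in a mode minimizing $\gamma_o(s_{K(o)})$, provided that this minimum is below $f_j$. The action is feasible because a mode with a sold-out resource has infinite cost.

The resulting profile has the same $\pi$. Its term multiplying $p_j$ is
$$\mathbb E\Big[\big(f_j-\min_{o\in\mathcal M_j}\gamma_o(s_{K(o)})\big)^+\Big],$$
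which equals the last integral in (8) by (7). □

**Example 1 (cont'd).** Allow each of the three multi-mode products to use all three flights. Every odd cycle now has three product chords, so both reductions are exact. Yet the half-integral point from before, with $q=0$ on the added pairs, is still a vertex of the relaxed pricing polytope in the variables $(y,q)$. Exactness is thus strictly weaker than integrality of that polytope.

### 4.3. Necessity

**Theorem 2.** *If a nested design is not strongly balanced, then it has an instance with discounted fares in which*
$$V^{\rm PL}\le V^{\rm AF}<V^{\rm PLR}\le V^{\rm AFR}.$$
*All mode costs can be taken to be zero if (a) the design is parallel, or (b) every resource forms a mode by itself and some product has two modes in one block.*

*Proof.* By (5), only the strict inequality needs proof.

*Step 1: A minimal cycle.* Among the odd cycles with at most one product chord, choose $C$ with the fewest modes and products in total. We claim that two modes $o,o'$ of $C$ share a resource only if some resource is adjacent to both along $C$.

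Suppose they share resource $i$. Exactly one of the two arcs of $C$ between them has an odd number of products. If $i$ is not on that arc, close the arc through $i$. Otherwise, $i$ splits the arc into two paths, and we close the one with an odd number of products by the edge $io$ or $io'$.

Either way we obtain an odd cycle whose product chords are product chords of $C$. It avoids all modes and products in the interior of the other arc. By minimality, that interior is a single resource, as claimed.

*Step 2: Scarce resources.* Deleting the products splits $C$ into segments $o_0,i_1,o_1,\dots,i_h,o_h$. Call $i_1,\dots,i_h$ *scarce*. If $h=0$, declare one arbitrary resource of $o_0$ scarce. By Step 1, no other mode of $C$ uses it.

Among the modes of $C$, a resource on $C$ is used only by its two neighbors. A third user would, by Step 1, force $C$ to be a six-cycle without products.

List the scarce resources in cyclic order as $r_1,\dots,r_N$. Each consecutive pair $r_a,r_{a+1}$ is linked in one of two ways:

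- A mode of $C$ uses both. We choose a single-mode product for this mode and call it an *equality link*.
- A product of $C$ has one cycle neighbor using $r_a$ and the other using $r_{a+1}$. We call this product an *opposition link*.

There are $N$ links, and the number of opposition links is odd. The case $N=1$ is allowed.

The *loading modes* of a segment are $o_1,o_3,\dots$, or $o_0$ if $h=0$. Every scarce resource belongs to exactly one loading mode, and each loading mode has at most two scarce resources.

*Step 3: The instance.* Set all fares to 2. Modes on $C$ cost 0, and all other modes cost 2. If $C$ has a product chord $j^*o^*$, change $f_{j^*}$ and $\kappa_{o^*}$ to 1. These fares are discounted.

A link now has positive net fare exactly in the one or two modes named in Step 2. Call these product-mode pairs *active*.

Give each loading mode its own period, in which a single-mode product for it is requested with probability $1/2$. In one final period $\tau$, each link is requested with probability $p=1/(4N)$. Scarce resources have capacity 1, and all others have capacity $\tau$. Put
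$$W_0=\tfrac12\sum_{o\text{ loading}}(2-\kappa_o),\qquad W_1=\tfrac p2\sum_{(j,o)\text{ active}}(f_j-\kappa_o).$$

*Step 4: The reduction.* Accept all loading requests. In the final period, set $q_{jo}=1/2$ for all active pairs, and set all remaining $q$ to zero.

For a scarce resource, use $z_{joi1}=q_{jo}$. This is feasible because $\pi_{i1t}$ is one up to its loading period and $1/2$ afterwards. For any other resource, use $z_{joik}=q_{jo}\pi_{ik}$. Under (3), mass then moves down by at most one level per period, so $\pi_{i0t}=0$ for $t\le\tau$ and (4) holds. Hence $V^{\rm PLR}\ge W_0+W_1$.

*Step 5: The ALP.* Let $W$ be the maximum final-period revenue over distributions on $S$ under which each scarce resource is available with probability exactly $1/2$. We show that $V^{\rm AF}\le W_0+W$.

Take any feasible solution, and write the expected sales of loading mode $o$ in its loading period as $1/2-d_o$, with $d_o\ge0$. The loading revenue is at most $W_0-\sum_od_o$. In the final period, each scarce resource of $o$ is available with probability $1/2+d_o$.

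Randomly close resources to lower these probabilities to $1/2$, and withdraw all offers whenever a resource is closed. This happens with probability at most $2\sum_od_o$. No action earns more than $2Np=1/2$ in the final period. The original final-period revenue is therefore at most $W+\sum_od_o$, which gives the bound.

Finally, $W<W_1$. With availabilities $1/2$, every active pair has $q_{jo}\le1/2$, and inactive pairs contribute nothing positive. Reaching $W_1$ would thus require $u_{jo}=x_r$ almost surely for every active pair $(j,o)$ and every scarce $r\in\mathcal I_o$.

An equality link would then force $x_{r_a}=x_{r_{a+1}}$. An opposition link would force $x_{r_a}+x_{r_{a+1}}\le1$, and this sum would equal one because its mean is one. A binary value cannot change an odd number of times around a cycle. Hence $V^{\rm AF}<W_0+W_1\le V^{\rm PLR}$.

*Step 6: Zero mode costs.* In case (a), delete all mode costs and give the resources of modes outside $C$ capacity zero. If there is a chord, append a period in which a single-mode product for $o^*$ is requested with probability $1/2$. The best revenue in this period is one minus the expected earlier sales in mode $o^*$. This reproduces the cost $\kappa_{o^*}=1$ and adds one to the bounds of both Steps 4 and 5.

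In case (b), let $j$ have two modes in block $K$. Make all resources of $K$ scarce, give the others capacity zero, and load through the single-resource modes. All fares are 2 and all costs are zero. In the final period, request $j$ and one single-mode product for each mode of $K$, with equal probabilities summing to $1/4$.

The reduction can serve each of these single-mode products with probability $1/2$ and $j$ with probability one. The bound $V^{\rm AF}\le W_0+W$ holds as before. To match the reduction, a distribution must make every mode of $K$ available with probability $1/2$. Since $K$ is connected, all its resources must then be available on the same event. But then $j$ is served with probability at most $1/2$. □

### 4.4. Consequences for Common Designs

**Corollary 1.** *For a nested design, the following are equivalent: the affine reduction is exact in every instance; the piecewise-linear reduction is exact in every instance; the design is strongly balanced. For nested parallel designs, the equivalence also holds if instances are restricted to zero mode costs.*

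Adding single-mode products for existing modes does not affect Definition 1. The condition is easy to evaluate for the usual forms of flexibility.

**Corollary 2.**

*(i) A design with one block is strongly balanced if and only if it has no multi-mode product.*

*(ii) A design with at most two modes per product is strongly balanced if and only if its blocks can be two-colored so that each double-mode product has a mode of each color.*

*(iii) A parallel design is strongly balanced if any two mode sets are disjoint or one contains the other.*

*(iv) The parallel upgrade design $\mathcal M_j=\{j,\dots,\min(j+d,m)\}$, $j=1,\dots,m$, with $1\le d\le m-1$, is strongly balanced if and only if $d=1$ or $d=m-1$.*

*Proof.* (i) Single-mode products lie on no cycle. The converse is Lemma 2(i).

(ii) No cycle has a product chord, so the condition is that there be no odd cycle. Contract the blocks and regard the double-mode products as edges. Odd cycles of $G$ project to odd closed walks of this multigraph. Its odd cycles, including loops, lift to odd cycles of $G$.

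(iii) An odd cycle has $g\ge3$ products. Consecutive products share a mode, so one mode set contains the other. The larger set then contains the other cycle neighbor of the smaller one, which gives a product chord. Each chord arises from at most two of the $g$ consecutive pairs, so there are at least two chords.

(iv) For $d=1$ use (ii), and for $d=m-1$ use (iii). Otherwise, products $1,2,3$ and modes $2,3,d+2$ induce an odd cycle whose only chord joins product 2 to mode 3. □

For example, suppose that each day has its own flight network, of any structure. Double-mode products that allow travel on either of two consecutive days preserve exactness by (ii). In contrast, one flexible product within a connected hub-and-spoke network with a nested design creates a gap for some data.

## 5. An Exact Reduction for Time Windows

The windows $\{1,2\}$, $\{2,3\}$, and $\{1,2,3\}$ on three departures already violate Definition 1. We now give a different reduction that covers such designs. In this section the design is parallel, so we identify modes with resources and write $z_{jik}$ for the $z$ variables.

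The construction recursively removes the cheapest resource. Related dynamic programs solve priority covering problems on a line (Chakrabarty *et al.*, 2010; Chan and Grant, 2014). We express the recursion by flow constraints, following Martin *et al.* (1990).

Let $\mathcal B$ be the smallest family that contains all singletons and all mode sets and is closed under unions of intersecting members. This is a building set in the sense of Postnikov (2009). The maximal members of $\mathcal B$ inside a set $U\subseteq\mathcal I$ partition $U$. We call them the *parts* of $U$.

Introduce variables $\lambda_{Bik}\ge0$ for $B\in\mathcal B$, $i\in B$, and $0\le k\le c_i$. Let $\mathcal R^{\rm T}$ be the set of nonnegative $(\pi,q,z)$ for which some $\lambda$ satisfies
$$\sum_{i\in B}\sum_k\lambda_{Bik}=\mathbb 1_{\{B\text{ is a part of }\mathcal I\}}+\sum_{(B',i'):\ B\text{ is a part of }B'\setminus\{i'\}}\ \sum_k\lambda_{B'i'k}\qquad\forall B\in\mathcal B,\tag{9a}$$
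$$\pi_{ik}=\sum_{B\ni i}\lambda_{Bik}\qquad\forall i,k,\tag{9b}$$
$$z_{jik}\le\sum_{B\supseteq\mathcal M_j}\lambda_{Bik}\quad(k\ge1),\qquad q_{ji}=\sum_{k\ge1}z_{jik}\qquad\forall j,\ i\in\mathcal M_j.\tag{9c}$$

**Theorem 3.** *For every instance of a parallel design, program* (1) *with $\mathcal R=\mathcal R^{\rm T}$ has value $V^{\rm AF}$ under* (2) *and value $V^{\rm PL}$ under* (3). *It has $O\big(\tau(|\mathcal B|+n)\sum_i(c_i+1)\big)$ variables and constraints. If all mode sets are intervals of a linear or cyclic order of the resources, then $|\mathcal B|\le m^2$.*

*Proof.* Consider the following procedure. First visit all parts of $\mathcal I$. On visiting $B$, choose a *root* $i\in B$ and a level $k$, set $x_i=k$, and visit all parts of $B\setminus\{i\}$.

Every resource becomes a root exactly once. Since $\mathcal M_j\in\mathcal B$, the visited sets containing $\mathcal M_j$ form a chain, which ends at the first set whose root lies in $\mathcal M_j$. We call this root the *candidate* of $j$.

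We first show that $\mathcal R^{\rm T}\subseteq\mathcal P$. Given a solution of (9), run the procedure and choose $(i,k)$ at $B$ with probability proportional to $\lambda_{Bik}$. By (9a) and induction on decreasing $|B|$, the probability of visiting $B$ and choosing $(i,k)$ is $\lambda_{Bik}$.

Thus $\Pr(x_i=k)=\pi_{ik}$. Moreover, the event that $i\in\mathcal M_j$ is the candidate of $j$ and $x_i=k$ has probability $\sum_{B\supseteq\mathcal M_j}\lambda_{Bik}$. On this event, for $k\ge1$, offer $j$ on $i$ with conditional probability $z_{jik}$ divided by that sum. The resulting distribution on $S$ has profile $(\pi,q,z)$.

Next, let $(x,u)\in S$ maximize a pricing objective, and put $\beta_{i0}=\infty$. Run the procedure with the levels $x$, always choosing a root that minimizes $\kappa_i+\beta_{i,x_i}$ over $B$. The candidate of each product is then one of its cheapest modes. Offer the product there whenever this is profitable.

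This action is at least as good as $u$, and the indicators of the choices satisfy (9). Hence $\max_{\mathcal R^{\rm T}}L=\max_{\mathcal P}L$. Running the procedure with $x=c$ and offering nothing shows that Lemma 1 applies.

The size can be read off from (9). Finally, a union of intersecting intervals is an interval or the whole set, and there are at most $m^2$ such sets. □

In particular, both ALP bounds can be computed by one compact linear program for time windows on parallel flights and for every upgrade depth in Corollary 2(iv).

## 6. Conclusion

For nested designs with mode costs, strong balancedness is exactly the condition under which the affine and the piecewise-linear reductions are always exact. It is weaker than integrality of the pricing polytope, and discounting does not replace it. On parallel resources, time windows and upgrades admit a compact exact reduction even where the condition fails.

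Two questions remain open here. The first is a characterization for general multi-resource modes when all mode costs are zero. The second is a characterization for the reduction strengthened by the clique inequalities $\sum_{o\in\mathcal M_j:\,i\in\mathcal I_o}q_{jo}\le y_i$. These add nothing when the modes of each product are disjoint, so only designs with overlapping modes are in question.
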